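# A Deterministic Proof of the Model Deviation Bound for Distributionally Robust Data Valuation

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust data valuation scores a data point by how much it lowers the worst-case error over a set of validation distributions. The main theorem of Lin et al. (2024) bounds this score by the *model deviation*, the RKHS distance between the models trained with and without the point. Their bound holds with high probability, and their proof uses importance sampling, two concentration steps and a union bound. We show that none of these is needed. It suffices to compare the two losses at each input, integrate, and take a supremum. This proves the theorem in a stronger form: the bound is deterministic and two-sided, has no additive error, and holds for every uncertainty set. Its constant is also smaller, and we show that it is optimal.

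## 1. Introduction

Data valuation assigns each training point a share of the credit for a model's performance, usually measured on a validation set (Ghorbani & Zou, 2019). A seller in a data marketplace, however, may not know the distributions on which buyers will test their models. For this setting, Lin et al. (2024) measure performance by the *distributionally robust generalization error* (DRGE), the largest expected loss over a $\chi^2$-ball of distributions. Their main result (their Theorem 3.3) bounds the marginal improvement of DRGE by model deviation. It is the basis of their valuation method and of its extension to neural networks (NNs).

Their proof, the only one we know of, passes through the training sample. It replaces each expectation by an importance-weighted average, bounds the loss difference at the training points, and then controls the average weight using the $\chi^2$ constraint. This route requires a bounded loss and bounded density ratios, and it introduces a failure probability and an additive error of order $n^{-1/2}$. We therefore ask: *Does a comparison of two worst-case errors need the sample at all?*

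It does not. The bound on the loss difference holds at every input, so it can be integrated against any validation distribution directly. Both ingredients of this argument are classical. The pointwise bound is a standard step in algorithmic stability (Bousquet & Elisseeff, 2002), and the passage to the supremum is the usual proof that risk measures are Lipschitz (Föllmer & Schied, 2004). Our observation is that these two steps already give the whole theorem. We prove both, so the argument relies on no cited result.

Our contributions are:

- Proving the main theorem of Lin et al. (2024) in two displayed lines, with weaker assumptions and a stronger conclusion (Sec. 3.1).
- Extending the argument to any NN that is approximated by a kernel model (Sec. 3.2).
- Showing that the constant is optimal and explaining where the radius of the $\chi^2$-ball matters (Sec. 4).

Only Sec. 2, Sec. 3.1 and Appendix A.1 are needed for the main theorem.

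## 2. Setting and Preliminaries

**Distributionally robust generalization error.** Let $\mathcal X$ be the input space, $f^*:\mathcal X\to\mathcal Y$ the labeling function, and $\ell:\mathbb R\times\mathcal Y\to[0,\infty)$ the loss. Losses are also nonnegative in Lin et al. (2024, Appendix C.1). All functions that we integrate are assumed measurable. For a model $f:\mathcal X\to\mathbb R$ and a nonempty set $\mathcal Q$ of probability distributions on $\mathcal X$, write

$$\ell_f(x):=\ell\big(f(x),f^*(x)\big),\qquad R(f,\mathcal Q):=\sup_{Q\in\mathcal Q}\mathbb E_Q[\ell_f]\in[0,\infty].$$

Lin et al. (2024) take $\mathcal Q$ to be the following ball around the sampling distribution $P$:

$$\mathcal Q_\varepsilon:=\Big\{Q\ll P:\ \chi^2(Q,P):=\mathbb E_P\big[(dQ/dP-1)^2\big]\le\varepsilon\Big\}.$$

**Data valuation.** Let $N$ index the training points, and let $f_S$ be the model trained on those indexed by $S\subseteq N$. For $i\notin S$, set $n:=|S\cup\{i\}|$ and define the marginal improvement

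$$\Delta^{\rm DR}_{i,S}:=R(f_S,\mathcal Q)-R(f_{S\cup\{i\}},\mathcal Q).$$

Whenever we write $\Delta^{\rm DR}_{i,S}$, both terms are assumed finite, which is automatic for a bounded loss. The data value is $\varphi_i^{\rm DR}:=\sum_{S\subseteq N\setminus\{i\}}w(S)\Delta^{\rm DR}_{i,S}$. Suitable weights $w(S)\ge0$ give the leave-one-out, Shapley and Banzhaf values.

**Kernel-based algorithms.** Let $\mathcal H$ be a reproducing kernel Hilbert space (RKHS) with kernel $K$ and feature map $\Phi(x)=K(x,\cdot)$. Thus $f(x)=\langle f,\Phi(x)\rangle_{\mathcal H}$ for all $f\in\mathcal H$. A kernel-based algorithm chooses $f_S\in\mathcal H$ by minimizing the total training loss plus a penalty on the norm. The model deviation is $\|f_S-f_{S\cup\{i\}}\|_{\mathcal H}$.

## 3. Deterministic Bounds by Model Deviation

We treat kernel-based algorithms in Sec. 3.1 and NNs in Sec. 3.2.

### 3.1. Model Deviation Bounds the Marginal Improvement of DRGE

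**Theorem 3.1** (DRGE is Lipschitz in the RKHS norm)**.** Suppose that $\|\Phi(x)\|_{\mathcal H}\le M_0$ for all $x\in\mathcal X$ and that $\ell(\cdot,y)$ is $L$-Lipschitz for all $y\in\mathcal Y$. Then, for every nonempty $\mathcal Q$ and all $f,g\in\mathcal H$,

$$R(f,\mathcal Q)\le R(g,\mathcal Q)+LM_0\|f-g\|_{\mathcal H}. \tag{1}$$

In particular, for every dataset and every algorithm with outputs in $\mathcal H$,

$$|\Delta^{\rm DR}_{i,S}|\le LM_0\|f_S-f_{S\cup\{i\}}\|_{\mathcal H}. \tag{2}$$

Appendix A.1 gives the proof. Replacing $g$ by $f$ raises the loss at each input by at most $LM_0\|f-g\|_{\mathcal H}$. Every validation distribution has total mass one, so its expected loss rises by at most the same amount.

**Corollary 3.2** (Theorem 3.3 of Lin et al., 2024)**.** In the setting of Theorem 3.1, let $\mathcal Q=\mathcal Q_\varepsilon$. Suppose also that $dQ/dP\le M_1$ for all $Q\in\mathcal Q$, that $\ell\le M_2$, and that the training inputs are i.i.d. from $P$. For any $\delta\in(0,1)$, with probability at least $1-\delta$,

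$$\Delta^{\rm DR}_{i,S}\le\kappa_n\|f_S-f_{S\cup\{i\}}\|_{\mathcal H}+2M_1M_2\sqrt{\frac{\ln(2/\delta)}{2n}}, \tag{3}$$

where

$$\kappa_n=LM_0\left(1+\sqrt{\varepsilon+\max\big((M_1-1)^2,1\big)\sqrt{\frac{\ln(2/\delta)}{2n}}}\,\right).$$

The right side of Equ. (3) is never smaller than that of Equ. (2), so the corollary in fact holds for every sample.

**Consequences for data values.** By Equ. (2), zero model deviation forces zero marginal improvement, which Equ. (3) does not imply. Moreover, Equ. (2) holds for all subsets at once. Summing it therefore bounds the Shapley and Banzhaf values without a union bound:

$$|\varphi_i^{\rm DR}|\le LM_0\sum_{S\subseteq N\setminus\{i\}}w(S)\,\|f_S-f_{S\cup\{i\}}\|_{\mathcal H}.$$

### 3.2. Extending the Argument to NN

A trained NN $f_T$ need not lie in $\mathcal H$. Following Lin et al. (2024), we compare it with the kernel regression $g_T\in\mathcal H$ that uses the neural tangent kernel (NTK) on the same data. Here $T\in\{S,S\cup\{i\}\}$, and $\Delta^{\rm DR}_{i,S}$ refers to the NNs. The argument uses only the closeness of $f_T$ to $g_T$, which we take as a hypothesis.

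**Theorem 3.3** (Models close to an RKHS)**.** Let $\Phi$ and $\ell$ be as in Theorem 3.1. Fix the dataset, $g_S,g_{S\cup\{i\}}\in\mathcal H$ and $\eta\ge0$, and put

$$c:=LM_0\|g_S-g_{S\cup\{i\}}\|_{\mathcal H}+2L\eta.$$

(a) If $|f_T(x)-g_T(x)|\le\eta$ for all $x$ and both $T$, then $|\Delta^{\rm DR}_{i,S}|\le c$.

(b) Suppose that $\ell\le M_2$ and that every $Q\in\mathcal Q$ has a density $dQ/dP\le M_1$. Let $f_T(x)$ be jointly measurable in $x$ and a random initialization. Suppose that, for some $\gamma>0$, we have $\Pr(|f_T(x)-g_T(x)|>\eta)\le\gamma$ for each fixed $x$ and both $T$. Then, for any $\delta\in(0,1)$, with probability at least $1-\delta$,

$$|\Delta^{\rm DR}_{i,S}|\le c+2M_1M_2\gamma/\delta.$$

Appendix A.2 gives the proof. The NN bound of Lin et al. (2024, Theorem 3.4) is Equ. (3) with three changes: the deviation is that of the $g_T$, $\ln(2/\delta)$ becomes $\ln(6/\delta)$, and $2L\eta$ is added, where $\eta=\varepsilon_k+\varepsilon_{\rm init}$ is their approximation error. Their proof uses the approximation at all inputs simultaneously, and on that event part (a) improves their bound.

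The underlying NTK guarantee (Arora et al., 2019, Theorem 3.2), however, concerns one test input at a time. Part (b) covers that case. Taking $\gamma=\delta/(3\sqrt n)$ again gives their inequality, because $1/(3\sqrt n)\le\sqrt{\ln(6/\delta)/(2n)}$.

We do not prove the approximation hypothesis itself. Arora et al. (2019) establish it for wide ReLU networks whose output is multiplied by a small factor. Lin et al. (2024, Theorem C.1) state a variant without that factor, which we have not verified. Theorem 3.1 and Corollary 3.2 depend on neither.

## 4. Characteristics of the Bound

The constant in Equ. (2) cannot be lowered, even for models that a kernel-based algorithm produces from neighboring datasets.

**Proposition 4.1** (Optimality of $LM_0$)**.** Fix $L,M_0>0$, $n\ge2$ and any nonempty $\mathcal Q$. There are a kernel and a bounded loss satisfying the assumptions of Theorem 3.1, a labeling function, and a kernel-based algorithm such that every dataset with $|S\cup\{i\}|=n$ satisfies

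$$\Delta^{\rm DR}_{i,S}=LM_0\|f_S-f_{S\cup\{i\}}\|_{\mathcal H}>0.$$

Appendix A.3 gives the proof. The best general constant is therefore the same for every radius $\varepsilon$. The radius does matter if the change in the model is measured under $P$, as a standard change of measure shows.

**Proposition 4.2** (Dependence on the radius)**.** If $\ell(\cdot,y)$ is $L$-Lipschitz for all $y$ and $\mathcal Q=\mathcal Q_\varepsilon$, then

$$|\Delta^{\rm DR}_{i,S}|\le L\sqrt{(1+\varepsilon)\,\mathbb E_P\big[(f_S-f_{S\cup\{i\}})^2\big]}.$$

Appendix A.4 gives the proof. This bound can beat Equ. (2) when $\varepsilon$ is small and the point changes predictions only in a region of low probability. As $\varepsilon$ grows, a validation distribution can put more mass on that region, but the effect never exceeds Equ. (2).

## 5. Related Work

The DRGE-based data value, the model deviation proxy and the statement of Corollary 3.2 are due to Lin et al. (2024). Their proof contains our pointwise estimate (their Equs. (12)–(14)) but applies it only at training points. The same estimate is used by Bousquet & Elisseeff (2002) to prove uniform stability of RKHS regularization. For a single distribution, the resulting Lipschitz continuity of the risk is textbook material (Steinwart & Christmann, 2008, Chapters 2 and 4). A supremum of expectations is, up to sign, a coherent risk measure (Artzner et al., 1999). Our second step is the standard proof that such a functional is 1-Lipschitz in the supremum norm (Föllmer & Schied, 2004, Lemma 4.3). We claim no novelty for either step.

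Within data valuation, Ghorbani et al. (2020) use RKHS stability to study distributional Shapley values, and Shin et al. (2026) bound the effect of kernel approximation on Shapley values for a fixed test set. Choi et al. (2025) propose another valuation method for distribution shift and use model deviation as a baseline.

## 6. Conclusion and Future Work

The model deviation bound follows from one pointwise inequality and the monotonicity of worst-case expectation. This proof removes the failure probability, the additive error and two boundedness assumptions, and it yields the optimal constant. Like the original theorem, it shows only that a small deviation implies a small value. It would be useful to find conditions under which a large deviation implies a large value, since ranking data by deviation relies on both directions.

## A. Theoretical Results

### A.1. Proof for Theorem 3.1 and Corollary 3.2

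*Proof.* Put $c:=LM_0\|f-g\|_{\mathcal H}$. For every $x\in\mathcal X$, the Lipschitz condition, the reproducing property and the Cauchy–Schwarz inequality give

$$\ell_f(x)-\ell_g(x)\le L\,|f(x)-g(x)|=L\,|\langle f-g,\Phi(x)\rangle_{\mathcal H}|\le c. \tag{4}$$

Each $Q\in\mathcal Q$ is a probability distribution, so

$$\mathbb E_Q[\ell_f]\le\mathbb E_Q[\ell_g]+c\le R(g,\mathcal Q)+c. \tag{5}$$

Taking the supremum over $Q$ proves Equ. (1). Applying it to $f_S$ and $f_{S\cup\{i\}}$ in both orders proves Equ. (2).

Since $\kappa_n\ge LM_0$ and the last term of Equ. (3) is nonnegative, Equ. (2) implies Equ. (3) for every sample. □

### A.2. Proof for Theorem 3.3

*Proof.* Let $B$ be the set of $x$ at which $|f_T(x)-g_T(x)|>\eta$ for at least one $T$. For $x\notin B$, the triangle inequality and the estimate in Equ. (4) give

$$|\ell_{f_S}(x)-\ell_{f_{S\cup\{i\}}}(x)|\le L\big(|g_S(x)-g_{S\cup\{i\}}(x)|+2\eta\big)\le c.$$

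In part (a), $B$ is empty, and the claim follows as in Equ. (5).

In part (b), both losses lie in $[0,M_2]$, so they differ by at most $c+M_2\mathbb 1_B$ everywhere. Integrating as in Equ. (5) and using $Q(B)\le M_1P(B)$ yields

$$|\Delta^{\rm DR}_{i,S}|\le c+M_1M_2P(B).$$

By Tonelli's theorem, $\mathbb E[P(B)]=\int\Pr(x\in B)\,dP(x)\le2\gamma$. Markov's inequality then gives $P(B)\le2\gamma/\delta$ with probability at least $1-\delta$. □

### A.3. Proof for Proposition 4.1

*Proof.* Take $K\equiv M_0^2$. Then $\|\Phi(x)\|_{\mathcal H}=M_0$, the space $\mathcal H$ consists of the constant functions, and the constant $u$ has norm $|u|/M_0$. Take $f^*\equiv1$, the loss $\ell(u,y)=L\min(|u-y|,1)$, and the penalty $\frac\lambda2\|f\|_{\mathcal H}^2$ with the fixed parameter $\lambda=nLM_0^2$.

On any $k\le n$ training points, the algorithm minimizes

$$J_k(u)=L\big(k\min(|u-1|,1)+nu^2/2\big).$$

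We have $J_k(u)>J_k(0)$ for $u<0$ and $J_k(u)>J_k(1)$ for $u>1$. On $[0,1]$, $J_k(u)=L(k(1-u)+nu^2/2)$, whose unique minimizer is $u=k/n$. Hence $f_S\equiv1-1/n$ and $f_{S\cup\{i\}}\equiv1$.

Their losses are the constants $L/n$ and $0$, so $\Delta^{\rm DR}_{i,S}=L/n$. The model deviation is $1/(nM_0)$, which gives the equality. □

### A.4. Proof for Proposition 4.2

*Proof.* Put $h:=f_S-f_{S\cup\{i\}}$. For $Q\in\mathcal Q_\varepsilon$, the density $r=dQ/dP$ satisfies $\mathbb E_P[r^2]=1+\chi^2(Q,P)\le1+\varepsilon$. The Lipschitz condition and the Cauchy–Schwarz inequality give

$$\mathbb E_Q[\ell_{f_S}]\le\mathbb E_Q[\ell_{f_{S\cup\{i\}}}]+L\,\mathbb E_P\big[r|h|\big]\le R(f_{S\cup\{i\}},\mathcal Q_\varepsilon)+L\sqrt{(1+\varepsilon)\,\mathbb E_P[h^2]}.$$

Take the supremum over $Q$, and then exchange the two models. □

## B. Additional Discussion on the Original Proof

**The steps that are removed.** The table compares Appendix C.1 of Lin et al. (2024) with our Appendix A.1.

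| Step | Lin et al. (2024) | Appendix A.1 |
|---|---|---|
| Comparing two suprema | their Equ. (10) | Equ. (5) |
| Importance sampling | their Equs. (7), (11) | not needed |
| Hoeffding's inequality for the losses | their Equ. (11) | not needed |
| Pointwise loss bound | their Equs. (12)–(14) | Equ. (4) |
| Cauchy–Schwarz for the weights | their Equs. (15)–(16) | not needed |
| Hoeffding's inequality for the weights | their Equ. (17) | not needed |
| The $\chi^2$ constraint | their Equs. (18)–(20) | not needed |
| Union bound | final step | not needed |

**The concentration steps.** Hoeffding's inequality concerns one function fixed before the sample is drawn. The original proof applies it twice inside a supremum over $Q$, and in their Equ. (11) the function also depends on the sample through the trained models. These steps would need an additional uniformity argument. Equ. (1) holds for all $f$, $g$ and $\mathcal Q$, so the issue does not arise here, and the theorem is true as stated.

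**The density ratio assumption.** Let $\varepsilon>0$, and let $A$ be an event with $0<a:=P(A)\le1/\varepsilon$. Put $t:=\sqrt{\varepsilon a}$ and $Q:=(1-t)P+tP(\cdot\mid A)$. Then

$$\chi^2(Q,P)=t^2(1-a)/a\le\varepsilon,\qquad dQ/dP\ge t/a=\sqrt{\varepsilon/a}\ \text{ on }A.$$

Thus no finite $M_1$ bounds the density ratios over $\mathcal Q_\varepsilon$ if $P$ has events of arbitrarily small positive probability. For $\varepsilon>0$, the assumptions of Corollary 3.2 therefore exclude every $P$ with a Lebesgue density. Theorem 3.1 covers these distributions.
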